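\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm,24cm}]{geometry}
\usepackage{mathrsfs,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P_2(\mathbb R^d)}
\newcommand{\HH}{\mathscr H}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\XX}{\mathcal X}

\title[HJB inequalities for sparse mean-field control]
{A Short Derivation of the Hamilton-Jacobi-Bellman Inequalities
for Sparse Mean-Field Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

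\begin{document}

\begin{abstract}
We consider the optimal control of a continuity equation under an
instantaneous or a cumulative bound on the control effort. We give one short
proof of the two Hamilton-Jacobi-Bellman theorems of Cavagnari, Marigonda and
Piccoli, in a corrected form. Under their assumptions on the costs, with lower
semicontinuity taken with respect to weak$^*$ convergence in space-time, a
continuous value function is a viscosity subsolution, and it is a
supersolution wherever immediate stopping is not optimal. Negative multipliers
of the cumulative constraint require a continuous control magnitude density.
Three examples show that none of these three provisos can be dropped. The
proof needs neither optimal trajectories nor a description of their initial
velocities.
\end{abstract}

\maketitle

\section{Introduction}

A large population of agents steered by a central planner can be described by
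a curve of probability measures solving
\[
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad
v_t(x)\in F(x):=\{f_0(x)+A(x)u:\ u\in U\}.
\]
Let $\Psi(x,v)$ be the least norm of a control producing the velocity $v$ at
$x$. The planner spends effort at the rate
$\theta(t)=\int\Psi(x,v_t(x))\,d\mu_t$, and limited resources are modelled by a
bound on the $L^\infty$ norm or on the $L^1$ norm of $\theta$.

\medskip
These two problems were studied by Cavagnari, Marigonda and Piccoli
\cite{CMP}, with a free final time, an abstract transition cost $c$ and an exit
cost $c_f$. Their main results, Theorems 6.4 and 6.8 of \cite{CMP}, say that
the value function $V$ solves a Hamilton-Jacobi-Bellman (HJB) equation in a
viscosity sense modelled on \cite{MQ}. Related equations were treated later in
\cite{JMQ} for multi-agent systems, and in \cite{AK} for minimum time problems
with Lipschitz dynamics. We know of no proof for the sparse problems other than
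the one in \cite{CMP}.

\medskip
That proof first studies closedness and compactness of the feasible set,
through semicontinuity theorems for functionals on measures, in order to
produce an optimal trajectory. It then identifies the weak limits of the
difference quotients of feasible trajectories. In the $L^1$ case a further
duality argument controls the effort in the limit.

\medskip
We take no limit of velocities. Over a short interval $[0,t]$, we freeze the
coefficients at the initial position of each particle and average its control
conditionally on that position. The result is already a competitor in the
infimum which defines the Hamiltonian. The error is $o(t)$ \emph{uniformly over
all feasible trajectories}, so a minimizing sequence can replace the optimal
trajectory. Closedness of the feasible set is not needed either: the only limit
trajectory we meet has finite cost, and is feasible for that reason.

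\medskip
Read literally, the two theorems of \cite{CMP} are false. Our statement
(Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) corrects them at three
points.
\begin{itemize}
\item The supersolution inequality can fail where $V=c_f$
(Example~\ref{ex:stop}). We prove it where $V<c_f$. We also prove it, with no
semicontinuity assumption, wherever an optimal trajectory of positive duration
starts. The latter is the situation treated by the argument of \cite{CMP}.
\item We understand weak$^*$ lower semicontinuity of $c$ in space-time. With
weak$^*$ convergence at almost every time, as written in \cite{CMP}, the
$L^\infty$ theorem fails even where $V<c_f$ (Example~\ref{ex:top}).
\item In the $L^1$ case, the supersolution argument of \cite{CMP} needs the
multiplier $q$ of the effort to be nonnegative, whereas its definition of
subdifferential gives $q\le0$. We cover $q\ge0$ in general, and $q<0$ when
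$\Psi$ is continuous on the graph of $F$. This continuity is asserted in
\cite[Lemma 3.2]{CMP}, but it can fail, and the inequality for $q<0$ can fail
with it (Example~\ref{ex:sign}).
\end{itemize}
In other respects we assume less. There is no rank condition on $A$, and the
inequalities themselves do not require continuity of $V$. Moreover, lower
semicontinuity of $c$ may be replaced by that of the running cost, which covers
the minimum time problem under both constraints.

\medskip
The tools are classical. Freezing the coefficients along nearly optimal
trajectories is the usual method in finite dimension \cite[Chapter III]{BCD},
and nearly optimal trajectories are used for measures in \cite{HK,BR}. Working
with random variables is an idea of Lions \cite{Car}. Conditional averaging of
controls appears in \cite{CLOS} and in \cite[Lemma 3.12]{CMP}; our
Proposition~\ref{prop:key}(i) is a simplified form of that lemma, and the
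subsolution argument follows \cite{CMP}. No result of \cite{CMP} is used.

\medskip
Section~\ref{sec:prelim} recalls the standard facts we need.
Section~\ref{sec:setting} describes the dynamics and proves the uniform
estimate. Section~\ref{sec:dpp} deals with the costs, Section~\ref{sec:HJB}
with the main theorem, and Section~\ref{sec:time} with minimum time. The
counterexamples, which play no role in the proof, are in
Appendix~\ref{sec:ex}.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\PP$ for the probability measures with finite second moment
$\mathrm m_2(\mu)$, with the Wasserstein distance $W_2$. A subset with uniformly
integrable second moments is relatively compact
\cite[Proposition 7.1.5]{AGS}. For a random variable $X$, we write $\|X\|$ for
its $L^2$ norm and $X\sim\mu$ if its law is $\mu$. If $X\sim\mu$ and
$Y\sim\mu'$, then $W_2(\mu,\mu')\le\|X-Y\|$.

\begin{theorem}[Superposition, {\cite[Theorem 8.2.1]{AGS}}]\label{thm:sup}
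Let $\{\mu_t\}_{t\in[0,T]}$ be a narrowly continuous curve of probability
measures solving $\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0$, with $v$ Borel and
$\int_0^T\!\int|v_t|^2\,d\mu_t\,dt<\infty$. Then there is a random absolutely
continuous curve $X$ with $X_t\sim\mu_t$ for all $t$ and, almost surely,
$\dot X_t=v_t(X_t)$ for a.e.\ $t$.
\end{theorem}

\begin{theorem}[Borel sections, \cite{FM}]\label{thm:sel}
A continuous map from a compact metric space onto a metric space has a Borel
right inverse.
\end{theorem}

By exhaustion, the same holds when the domain is $\sigma$-compact.

\section{Setting of the problem and preliminary results}\label{sec:setting}

\begin{definition}[Standing assumptions]
The set $U\subset\R^m$ is compact and convex, $0\in U$, and $R:=\max_U|u|$. The
map $f(x,u)=f_0(x)+A(x)u$ has continuous coefficients, and
$|f(x,u)|\le D(1+|x|)$ on $\R^d\times U$. We put $F(x):=f(x,U)$. For
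$v\in F(x)$, let $u_*(x,v)$ be the point of least norm of the compact convex
set $\{u\in U:f(x,u)=v\}$. The \emph{control magnitude density} is
$\Psi(x,v):=|u_*(x,v)|$.
\end{definition}

The map $u_*$ is Borel, being the pointwise limit of the continuous maps
$(x,v)\mapsto\operatorname{argmin}_{u\in U}\{|u|^2+n|f(x,u)-v|^2\}$. By
definition,
\begin{equation}\label{eq:psi}
\Psi(x,f(x,u))\le|u|\qquad\text{for all }u\in U.
\end{equation}

We treat the two constraints together. A \emph{state} is a pair
$z=(\mu,\omega)$, where $\omega$ records the effort already spent. The state
space is $\XX=\PP\times[0,\infty)$ in the $L^1$ case and $\XX=\PP\times\{0\}$
in the $L^\infty$ case. Its distance is $W_2(\mu,\mu')+|\omega-\omega'|$. We
fix $\alpha\ge0$.

\begin{definition}[Feasible trajectories]
A \emph{trajectory} $\rho$ of duration $T\ge0$ consists of an absolutely
continuous curve $\{\mu_t\}_{t\in[0,T]}$ in $\PP$, a Borel family
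$\{\nu_t\}_{t\in[0,T]}$ of $\R^d$-valued measures, and an initial effort
$\omega_0$. It is \emph{feasible} if $\partial_t\mu_t+\mathrm{div}\,\nu_t=0$,
if $\nu_t=v_t\mu_t$ with $v_t(x)\in F(x)$ for a.e.\ $t$ and $\mu_t$-a.e.\ $x$,
and if $\theta(t):=\int\Psi(x,v_t(x))\,d\mu_t$ satisfies the following.
\begin{itemize}
\item $L^\infty$ case: $\theta\le\alpha$ a.e. Here we set $\omega_t:=0$.
\item $L^1$ case: $\omega_T\le\alpha$, where
$\omega_t:=\omega_0+\int_0^t\theta(s)\,ds$.
\end{itemize}
Its state at time $t$ is $z_t:=(\mu_t,\omega_t)$. We denote by
$\mathcal F_T(z)$ the set of feasible trajectories of duration $T$ with
$z_0=z$.
\end{definition}

As in \cite{CMP}, a trajectory is identified with its time translates. Thus
the restriction $\rho_{|[s,t]}$ of a feasible trajectory belongs to
$\mathcal F_{t-s}(z_s)$.

A \emph{controlled process} is a jointly measurable process $(X_t,u_t)$ in
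$\R^d\times U$ such that, almost surely, $X$ is absolutely continuous and
$\dot X_t=f(X_t,u_t)$ a.e. It \emph{represents} $\rho$ if $X_t\sim\mu_t$ for
all $t$. Every feasible trajectory has a representation: take $X$ from
Theorem~\ref{thm:sup} and set $u_t:=u_*(X_t,v_t(X_t))$. We call this
representation \emph{minimal}. It satisfies
\begin{equation}\label{eq:min}
\theta(t)=\E|u_t|=\E\,\Psi(X_t,f(X_t,u_t))\qquad\text{for a.e. }t.
\end{equation}

In the estimates below all times are at most $1$. With $L:=De^D$, Gronwall's
inequality gives for every controlled process
\begin{equation}\label{eq:speed}
|\dot X_t|\le L(1+|X_0|).
\end{equation}
Since $\theta\le R$, every representation of a feasible trajectory from
$z=(\mu,\omega)$ satisfies
\begin{equation}\label{eq:K}
\|X_t-X_s\|+|\omega_t-\omega_s|\le K|t-s|,\qquad
K:=L\bigl(1+\mathrm m_2(\mu)^{1/2}\bigr)+R.
\end{equation}

\begin{lemma}[Freezing]\label{lem:freeze}
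Let $\mu\in\PP$, and let $g$ be continuous on $\R^d\times U$ with at most
linear growth. Then, uniformly over all controlled processes with $X_0\sim\mu$,
\[
\Bigl\|\int_0^t\bigl(g(X_s,u_s)-g(X_0,u_s)\bigr)\,ds\Bigr\|=o(t)
\qquad\text{as }t\to0^+.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:speed}, the left-hand side is at most $t\|r_t\|_{L^2_\mu}$, where
\[
r_t(x):=\max\{|g(y,u)-g(x,u)|:\ u\in U,\ |y-x|\le Lt(1+|x|)\}.
\]
We have $r_t\to0$ pointwise and $r_t(x)\le C(1+|x|)$, so dominated convergence
applies.
\end{proof}

Let $\ZZ(\mu)$ be the set of Borel selections $v$ of $F$, subject in the
$L^\infty$ case to $\int\Psi(x,v(x))\,d\mu\le\alpha$. For
$p\in L^2_\mu(\R^d;\R^d)$ and $q\in\R$, put
\[
\ell(v):=\int\bigl[\langle p(x),v(x)\rangle+q\,\Psi(x,v(x))\bigr]\,d\mu(x),
\qquad \HH_0(\mu,p,q):=\inf_{v\in\ZZ(\mu)}\ell(v).
\]
\emph{In the $L^\infty$ case we always take $q=0$.} For a represented feasible
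trajectory from $z=(\mu,\omega)$, we set
\[
\Lambda_t:=\E\langle p(X_0),X_t-X_0\rangle+q(\omega_t-\omega).
\]

\begin{proposition}[First-order estimate]\label{prop:key}
Fix $z=(\mu,\omega)$, $p$ and $q$, with $\omega<\alpha$ in the $L^1$ case.
\begin{enumerate}
\item[(i)] Let $q\ge0$ and $v\in\ZZ(\mu)$. Then some feasible trajectory from
$z$, of positive duration, has a representation with
$\Lambda_t\le t\,\ell(v)+o(t)$.
\item[(ii)] Let $q\ge0$, or let $\Psi$ be continuous on $\mathrm{Graph}\,F$.
Then $\Lambda_t\ge t\,\HH_0(\mu,p,q)-o(t)$, uniformly over the minimal
representations of all feasible trajectories from $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:freeze} with $g=f$ gives, with a uniform remainder,
\begin{equation}\label{eq:frozen}
\Lambda_t=\E\int_0^t\langle p(X_0),f(X_0,u_s)\rangle\,ds
+q(\omega_t-\omega)+o(t).
\end{equation}

We prove (i). The pairs $(\gamma,u)\in C([0,1];\R^d)\times U$ with
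$\dot\gamma=f(\gamma,u)$ form a $\sigma$-compact set, by \eqref{eq:speed} and
Ascoli's theorem. By Peano's theorem, $(\gamma,u)\mapsto(\gamma(0),u)$ maps
this set onto $\R^d\times U$. Theorem~\ref{thm:sel} therefore provides a
controlled process with $X_0\sim\mu$ and the time-independent control
$u:=u_*(X_0,v(X_0))$.

Let $\mu_t$ be the law of $X_t$, and let $\bar u_t(x):=\E[u\mid X_t=x]\in U$.
Since $f$ is affine in $u$, the chain rule shows that $\mu_t$ solves the
continuity equation with $v_t(x)=f(x,\bar u_t(x))$. By \eqref{eq:psi} and
Jensen's inequality,
\[
\theta(t)\le\E|u|=\int\Psi(x,v(x))\,d\mu.
\]
Hence the trajectory is feasible on a short interval, and \eqref{eq:frozen}
gives (i).

\smallskip
We prove (ii) for $q\ge0$. Fix $t$, and define
\[
\bar u(x):=\E\Bigl[\frac1t\int_0^tu_s\,ds\Bigm|X_0=x\Bigr]\in U,
\qquad v(x):=f(x,\bar u(x)).
\]
By \eqref{eq:psi}, Jensen's inequality and \eqref{eq:min},
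\[
\int\Psi(x,v(x))\,d\mu\le\frac1t\int_0^t\theta(s)\,ds.
\]
So, in both cases, $v\in\ZZ(\mu)$ and
$q(\omega_t-\omega)\ge tq\int\Psi(x,v(x))\,d\mu$. The first term on the right
of \eqref{eq:frozen} equals $t\int\langle p,v\rangle\,d\mu$. Therefore
$\Lambda_t\ge t\,\ell(v)-o(t)\ge t\,\HH_0(\mu,p,q)-o(t)$.

\smallskip
Finally let $q<0$. We are then in the $L^1$ case, and
$\psi(x,u):=\Psi(x,f(x,u))$ is bounded and continuous. By \eqref{eq:min} and
Lemma~\ref{lem:freeze},
$\omega_t-\omega=\E\int_0^t\psi(X_0,u_s)\,ds+o(t)$. Hence \eqref{eq:frozen}
gives
\[
\Lambda_t\ge t\int k\,d\mu-o(t),\qquad
k(x):=\min_{u\in U}\{\langle p(x),f(x,u)\rangle+q\,\psi(x,u)\}.
\]
Choose at each $x$ the first $\varepsilon$-minimizer in a fixed dense sequence
of $U$. This yields $v\in\ZZ(\mu)$ with $\ell(v)\le\int k\,d\mu+\varepsilon$.
Thus $\int k\,d\mu\ge\HH_0(\mu,p,q)$.
\end{proof}

\section{Dynamic programming}\label{sec:dpp}

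\begin{definition}[Costs and value function]\label{def:cost}
We are given an exit cost $c_f:\XX\to[0,\infty]$ and a cost
$c(z,y,\rho)\in[0,\infty]$, defined for all states $z,y$ and all trajectories
$\rho$. We assume the following, with the labels of \cite{CMP}.
\begin{enumerate}
\item[$(C_1)$] Given $z,y,w,\rho_1,\rho_2$, some trajectory $\rho$ satisfies
$c(z,w,\rho)\le c(z,y,\rho_1)+c(y,w,\rho_2)$.
\item[$(C_3)$] The cost $c(z,y,\rho)$ is finite exactly when $\rho$ is feasible
and goes from $z$ to $y$. We then denote it by $c(\rho)$.
\item[$(C_4)$] If $\rho\in\mathcal F_T(z)$ and $0\le t\le T$, then
$c(\rho)\ge c(\rho_{|[0,t]})+c(\rho_{|[t,T]})$.
\item[$(C_5)$] There is a \emph{running cost} $h:\XX\to\R$ such that
$c(\rho_{|[0,t]})/t\to h(z)$ as $t\to0^+$, for each $\rho\in\mathcal F_T(z)$
with $T>0$.
\end{enumerate}
The \emph{value function} is
$V(z):=\inf\{c(\rho)+c_f(z_T):\ T\ge0,\ \rho\in\mathcal F_T(z)\}$.
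\end{definition}

Condition $(C_2)$ of \cite{CMP} follows from $(C_3)$ and $(C_4)$. No uniformity
in $\rho$ is assumed in $(C_5)$. For $\rho\in\mathcal F_T(z)$ and $t\in[0,T]$,
conditions $(C_1)$ and $(C_4)$ give, respectively, the two inequalities
\begin{equation}\label{eq:dpp}
V(z)\le c(\rho_{|[0,t]})+V(z_t)\le c(\rho)+c_f(z_T).
\end{equation}
Taking the infimum over $\rho$ yields the Dynamic Programming Principle. We
call $\rho$ \emph{optimal} if the first inequality is an equality for all $t$.

\begin{definition}[Lower semicontinuity]\label{def:lsc}
We say that $c$ is \emph{l.s.c.\ from $z$} if
$c(z,y,\rho)\le\liminf_nc(\rho^n)$ whenever $\rho^n\in\mathcal F_T(z)$, the
trajectory $\rho$ starts from $z$, $z^n_T\to y$, $\mu^n_t\to\mu_t$ in $W_2$
uniformly in $t$, and $\nu^n_t\,dt\rightharpoonup^*\nu_t\,dt$ as measures on
$[0,T]\times\R^d$.
\end{definition}

This holds in particular if $c(z,\cdot,\cdot)$ is l.s.c.\ for weak$^*$
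convergence of endpoints and of space-time measures.

\begin{lemma}[Minimizing sequences]\label{lem:seq}
Let $V(z)<\infty$, and assume one of the following:
\begin{enumerate}
\item[(a)] an optimal trajectory of positive duration starts from $z$;
\item[(b)] $V(z)<c_f(z)$, $c_f$ is l.s.c.\ at $z$, and $c$ is l.s.c.\ from $z$;
\item[(c)] $V(z)<c_f(z)$, and $c_f$ and $h$ are l.s.c.\ at $z$.
\end{enumerate}
Then there are $\tau\in(0,1]$ and $\rho^n\in\mathcal F_\tau(z)$ such that
\begin{align}
c(\rho^n_{|[0,t]})+V(z^n_t)&\le V(z)+1/n
&&\text{for all }t\in[0,\tau],\label{eq:near}\\
\liminf_{n\to\infty}c(\rho^n_{|[0,t]})&\ge t\,h(z)-o(t)
&&\text{as }t\to0^+.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
In case (a), take a constant sequence and use $(C_5)$.

Otherwise, choose $\rho^n\in\mathcal F_{T_n}(z)$ with
$c(\rho^n)+c_f(z^n_{T_n})\le V(z)+1/n$. If $T_n\to0$ along a subsequence, then
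$z^n_{T_n}\to z$ by \eqref{eq:K}, and so $c_f(z)\le V(z)$, which is excluded.
We may thus assume $T_n\ge\tau$ for some $\tau\in(0,1]$. Now \eqref{eq:dpp}
gives \eqref{eq:near}. We restrict the $\rho^n$ to $[0,\tau]$ and prove
\eqref{eq:low}.

\smallskip
\emph{Case} (b). By \eqref{eq:speed}, the measures $\mu^n_t$ have uniformly
integrable second moments, and $|\nu^n_t|(\R^d)\le K$ for a.e.\ $t$. By
\eqref{eq:K}, the curves $z^n$ are $K$-Lipschitz. The theorems of Ascoli and
Banach--Alaoglu give a subsequence along which $z^n$ converges uniformly to a
Lipschitz curve and $\nu^n_t\,dt$ converges weakly$^*$. By the bound on
$|\nu^n_t|$, the latter limit disintegrates as $\nu_t\,dt$, and the convergence
holds on each $[0,t]\times\R^d$.

Let $\rho$ be the limit trajectory. For every $t\le\tau$,
Definition~\ref{def:lsc} and \eqref{eq:near} give
\[
c\bigl(z,\lim_nz^n_t,\rho_{|[0,t]}\bigr)\le\liminf_nc(\rho^n_{|[0,t]})
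\le V(z)<\infty.
\]
By $(C_3)$, $\rho$ is feasible and the left-hand side is $c(\rho_{|[0,t]})$.
Condition $(C_5)$ now gives \eqref{eq:low}.

\smallskip
\emph{Case} (c). The function $\varphi(s):=c(\rho^n_{|[0,s]})$ satisfies
$\varphi(s+r)-\varphi(s)\ge c(\rho^n_{|[s,s+r]})\ge0$ by $(C_4)$. So it is
nondecreasing, and $\varphi'(s)\ge h(z^n_s)$ a.e.\ by $(C_5)$. Lebesgue's
theorem on monotone functions gives
\[
\varphi(t)\ge\int_0^t\varphi'(s)\,ds
\ge t\inf\{h(y):\operatorname{dist}(y,z)\le Kt\}\ge t\,h(z)-o(t),
\]
uniformly in $n$.
\end{proof}

\begin{remark}
In case (b), suppose also that $V$ is l.s.c.\ near $z$. Letting $n\to\infty$ in
\eqref{eq:near} then shows that $\rho$ is optimal on a short interval. We shall
not need this.
\end{remark}

\section{Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

For $z=(\mu,\omega)$, the \emph{Hamiltonian} is
\[
\HH(z,p,q):=h(z)+\HH_0(\mu,p,q).
\]
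According to the case, this is the Hamiltonian $\HH^\infty$ or $\HH^1$ of
\cite{CMP}.

\begin{definition}[Sub/super-differentials]\label{def:diff}
Let $V(z)<\infty$ and $\delta>0$. We write $(p,q)\in D^+_\delta V(z)$ if
\[
V(\mu',\omega')-V(z)\le\E\langle p(X),Y-X\rangle+q(\omega'-\omega)
+\delta\Delta+o(\Delta)
\]
as $\Delta:=\|Y-X\|+\omega'-\omega\to0$, uniformly over the states
$(\mu',\omega')$ with $\omega'\ge\omega$ and the random variables $X\sim\mu$,
$Y\sim\mu'$. We set $D^-_\delta V(z):=-D^+_\delta(-V)(z)$.
\end{definition}

In \cite{CMP} the inequality is also required for all couplings, but with
$\Delta$ replaced by the smaller quantity
$(W_2^2(\mu,\mu')+|\omega'-\omega|^2)^{1/2}$, and only $q\ge0$ is allowed in
$D^+_\delta$. Our sets therefore contain those of \cite{CMP}, and the next
theorem applies to them as well.

\begin{theorem}[HJB]\label{thm:main}
Assume $(C_1)$ and $(C_3)$--$(C_5)$. Let $z=(\mu,\omega)$ satisfy
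$V(z)<\infty$, with $\omega<\alpha$ in the $L^1$ case. Let $\delta>0$, and let
$K$ be as in \eqref{eq:K}.
\begin{enumerate}
\item If $(p,q)\in D^+_\delta V(z)$ and $q\ge0$, then
$\HH(z,p,q)\ge-K\delta$.
\item Assume one of the conditions {\rm(a), (b), (c)} of Lemma~\ref{lem:seq}.
If $(p,q)\in D^-_\delta V(z)$, and either $q\ge0$ or $\Psi$ is continuous on
$\mathrm{Graph}\,F$, then $\HH(z,p,q)\le K\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Given $v\in\ZZ(\mu)$, take the trajectory $\rho$ of
Proposition~\ref{prop:key}(i). By \eqref{eq:dpp}, $(C_5)$,
Definition~\ref{def:diff} and \eqref{eq:K},
\begin{align*}
0\le c(\rho_{|[0,t]})+V(z_t)-V(z)
&\le t\,h(z)+\Lambda_t+K\delta t+o(t)\\
&\le t\bigl(h(z)+\ell(v)+K\delta\bigr)+o(t).
\end{align*}
Divide by $t$, let $t\to0^+$, and take the infimum over $v$.

\smallskip
(2) Take the sequence of Lemma~\ref{lem:seq}, with minimal representations. By
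\eqref{eq:near}, Definition~\ref{def:diff}, \eqref{eq:K} and
Proposition~\ref{prop:key}(ii),
\[
\frac1n\ge c(\rho^n_{|[0,t]})+V(z^n_t)-V(z)
\ge c(\rho^n_{|[0,t]})+t\,\HH_0(\mu,p,q)-K\delta t-o(t),
\]
where $o(t)$ does not depend on $n$. Letting $n\to\infty$ and using
\eqref{eq:low}, we obtain $0\ge t\bigl(\HH(z,p,q)-K\delta\bigr)-o(t)$. Divide
by $t$ and let $t\to0^+$.
\end{proof}

Following \cite{MQ,CMP}, a \emph{viscosity subsolution} of $\HH=0$ on a set is
an u.s.c.\ function satisfying the inequality in (1) at every point of the set
and for every $\delta>0$, with a single constant $K$. A \emph{supersolution} is
a l.s.c.\ function satisfying the inequality in (2) in the same way. A
\emph{solution} is both.

\begin{corollary}\label{cor:main}
Assume $(C_1)$ and $(C_3)$--$(C_5)$. Let $\mathcal B\subseteq\PP$ be open, with
bounded second moments. Put $\mathcal O=\mathcal B\times\{0\}$ in the
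$L^\infty$ case and $\mathcal O=\mathcal B\times[0,\alpha)$ in the $L^1$ case.
Suppose that $V$ is finite and continuous on $\mathcal O$ and that $c_f$ is
l.s.c. Suppose also that $c$ is l.s.c.\ from each point of $\mathcal O$, or
that $h$ is l.s.c.\ on $\mathcal O$.

Then $V$ is a viscosity subsolution of $\HH=0$ on $\mathcal O$, and a viscosity
solution on the open set $\mathcal O\cap\{V<c_f\}$. In the $L^1$ case this
refers to multipliers $q\ge0$. If $\Psi$ is continuous on $\mathrm{Graph}\,F$,
the supersolution inequality holds for all $q\in\R$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, noting that $K$ is bounded on $\mathcal B$.
\end{proof}

\section{A special case: the minimum time function}\label{sec:time}

Let $S\subseteq\PP$ be closed. Let $c(\rho)$ be the duration of $\rho$, and let
$c_f(\mu,\omega)$ be $0$ for $\mu\in S$ and $+\infty$ otherwise. Feasible
trajectories can be concatenated, so Definition~\ref{def:cost} is satisfied,
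with $h\equiv1$. Condition (c) of Lemma~\ref{lem:seq} holds whenever
$\mu\notin S$ and $V(\mu,\omega)<\infty$. Both parts of Theorem~\ref{thm:main}
thus apply at every such state, with $\omega<\alpha$ in the $L^1$ case.

In the $L^1$ case this cost need not be l.s.c., so the alternative (c) is
needed. Indeed, take $d=1$, $f(x,u)=u$, $U=[-1,1]$ and $0<T\le\alpha$. Let two
half masses leave the origin with opposite velocities $\pm1$, reversed more and
more often. These trajectories converge to the trajectory at rest, but each of
them spends effort $T$. By $(C_3)$, the limiting transition has infinite cost.

\appendix
\section{Counterexamples}\label{sec:ex}

Each example satisfies the standing assumptions of \cite{CMP}, including the
constant rank of $A$, and the conditions of Definition~\ref{def:cost}. In each,
$c_f$ is continuous, and so is $V$ for $\omega\le\alpha$. We exhibit a pair
$(p,q)$ with $\HH(z,p,q)=1$ which belongs to $D^-_\delta V(z)$ for all
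$\delta>0$, also in the sense of \cite{CMP}. So the supersolution inequality
fails. We take $\alpha=1$ throughout.

By \emph{a.e.\ convergence} we mean that
$(\mu^n_t,\nu^n_t)\rightharpoonup^*(\mu_t,\nu_t)$ for a.e.\ $t$. On
$\mathcal F_T(z)$ it implies the convergence of the measures in
Definition~\ref{def:lsc}, by the bounds in the proof of Lemma~\ref{lem:seq}.
The first two examples are therefore valid for either notion of
semicontinuity.

\begin{example}[Stopping]\label{ex:stop}
In either case, let $f_0\equiv0$, $A\equiv0$ and $c_f\equiv0$, and let $c$ be
the duration. Feasible trajectories are constant, so $c$ is l.s.c. We have
$V=0$ for $\omega\le1$, while $\HH(z,0,0)=1$.
\end{example}

\begin{example}[Negative multipliers]\label{ex:sign}
In the $L^1$ case, let $d=1$, $f_0=1$, $A(x)=(|x|,1)$ and $U=[0,1]\times\{0\}$.
Then $F(x)=[1,1+|x|]$. We have $\Psi(x,1+|x|)=1$ for $x\neq0$, but
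$\Psi(0,1)=0$. Let $c$ be the duration, and let $c_f=2(1-\omega)_+$.

The cost $c$ is l.s.c. Indeed, the continuity equation and the inequalities
$\mu_t\le\nu_t\le(1+|x|)\mu_t$ pass to the limit. So does the effort
\[
\int_0^T\!\!\int_{\{x\ne0\}}|x|^{-1}\,d(\nu_t-\mu_t)\,dt.
\]
To see this, note that the region $|x|\le\varepsilon$ contributes at most
$2\varepsilon$, since particles have velocity at least $1$. The region
$|x|\ge1/\varepsilon$ contributes uniformly little, by tightness.

Since $\theta\le1$, with equality a.e.\ for the control $u=(1,0)$, we have
$V=1-\omega$ for $\omega\le1$. At $z=(\delta_0,0)$ we find $V(z)<c_f(z)$ and
$(0,-1)\in D^-_\delta V(z)$, while $\HH(z,0,-1)=1-\Psi(0,1)=1$.
\end{example}

\begin{example}[Convergence at almost every time]\label{ex:top}
In the $L^\infty$ case, let $d=2$, $N=\{-se_1:s\ge0\}$ and
$g(x)=\operatorname{dist}(x,N)$. Let
\[
f(x,u)=e_1+g(x)u,\qquad |u|\le1.
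\]
The effort constraint is void. To make the rank constant, append to $A$ two
identity columns whose controls are fixed at $0$.

\smallskip
\emph{The dynamics.} Particles on $N$ follow $N$ at unit speed and leave it at
the origin. No particle enters $N$, because $(g\circ\gamma)'\ge-g\circ\gamma$
along solutions. Hence a feasible trajectory can visit $\delta_0$ only if it
starts from some $\delta_{-se_1}$, and then only at time $s$. At each later
time it has compact support in $\R^2\setminus N$.

Conversely, every measure $w$ with compact support in $\R^2\setminus N$ can be
reached from $\delta_y$ if $g(y)\ge2$. Indeed, run backwards from
$\operatorname{supp}w$, with the control $\pm e_2$ chosen so that $|x_2|$
increases at the rate $g(x)\ge|x_2|$. After a common time, all points lie in a
bounded subset of $\{g\ge2\}$. On $\{g\ge2\}$ the set $F(x)$ contains the unit
disc, so all these points can be reached from $y$ in a common time. Select the
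paths by Theorem~\ref{thm:sel}, and average their velocities as in
Proposition~\ref{prop:key}(i).

Let $\rho^n$ be the motion of a Dirac mass from the origin under the control
$\sin(nt)e_1$. Its position is $\xi_n(t)e_1$, where
\[
\xi_n(t)=\int_0^te^{(\cos ns-\cos nt)/n}\,ds,\qquad
\dot\xi_n(t)=1+\xi_n(t)\sin nt.
\]
Thus $\xi_n(t)\to t$ and $\xi_n(n)\to\infty$. On an interval $[0,S]$ with
$S>0$, no two of the $\rho^n$ agree, and no subsequence converges a.e.

\smallskip
\emph{The cost.} A feasible trajectory which does not visit $\delta_0$ costs
$0$. For any other, let $S$ be the time remaining after the visit. Its cost is
$\min\{S,1/n\}$ if, from the visit on, it follows some $\rho^n$ for the time
$\min\{S,n\}$. Otherwise its cost is $S$.

Conditions $(C_3)$--$(C_5)$ hold, with $h(\delta_0)=1$ and $h=0$ elsewhere. To
check $(C_1)$, concatenate the two trajectories if the first has cost zero. If
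it has positive cost, the final measure $w$ has compact support outside $N$. We
then go to $\delta_0$, follow $\rho^n$ for the time $n$, and steer to $w$. This
costs $1/n$, with $n$ as large as we wish.

The cost is l.s.c.\ for a.e.\ convergence. Limits of feasible trajectories are
feasible, since the condition $|\nu_t-e_1\mu_t|\le g\mu_t$ is closed. The
initial state and the duration determine whether there is a visit, and the
value of $S$. Along an a.e.\ convergent sequence with costs below $S$, the
indices $n$ must be bounded. So they are constant along a subsequence, and the
limit has the same index and the same cost.

\smallskip
\emph{The value.} Let $c_f(\mu)=\int e^{-|x|}\,d\mu$. The mass can be sent
arbitrarily far at arbitrarily small cost: along $\rho^n$ if it passes through
$\delta_0$, and with $u=0$ otherwise. Hence $V\equiv0<c_f$, while
$\HH(\delta_0,0,0)=1$.
\end{example}

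\end{document}
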